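# A Critical Correlation for the Instability in Stable Marriage Problem with Logit Wish Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

When wish lists are independent and uniform, a surplus of one person decides which sex is favoured in every stable matching. We determine when correlation removes this instability in the logit model where lists are drawn in proportion to popularities $\zeta^\omega$, with $\zeta$ uniform on $(0,1)$. For $N$ men and $N+N^{\kappa+o(1)}$ women, $0\le\kappa<1$, we find the exact exponent of the typical rank of a spouse for every $\omega>0$. One extra woman gives the two sexes different exponents if and only if $\omega<1/2$. For $1/2\le\omega\le1$ this takes $\kappa>1-1/(2\omega)$. For $\omega>1$ every $\kappa>0$ is again enough, and the response is self-similar. For $1/2<\omega<1$ we also obtain the average ranks near balance with their constants, and prove that one extra person changes almost nobody's partner. The exponents come from a limit theorem that also covers Gaussian scores. There, no fixed correlation below one cancels a surplus with $\kappa>3-2\sqrt2$.

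## 1. Introduction

The Stable Marriage Problem asks for a pairing of men and women in which no two people prefer each other to their spouses. Gale and Shapley [1] proved that such a pairing always exists. Their algorithm is the basis of many clearinghouses for schools and jobs [2].

Mathematicians and physicists have studied random instances through the *energy* of a person, which is the rank of his or her spouse. For $N$ men and $N$ women with uniform independent lists, the proposing side has average energy about $\ln N$ and the other side about $N/\ln N$ [3, 4]. Dzierzawa and Oméro [5] observed that one extra proposer reverses the advantage. Ashlagi, Kanoria and Leshno [6] proved that the smaller side wins in every stable matching, and Pittel [7] refined the estimates. Shi, Kong, Chen, Yuan and Wu [8] gave a mean-field calculation for arbitrary populations. They remarked that real markets seem far less sensitive, and attributed this to intrinsic qualities that correlate the lists, as in the fitness model of Caldarelli and Capocci [9].

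The closest rigorous work treats either mild or very strong differences in fitness. Ashlagi, Braverman, Saberi, Thomas and Zhao [10] studied balanced logit markets with finitely many popularity values, and found that the energies change only by constant factors. For logit weights with bounded ratios, Ashlagi, Braverman and Zhao [11] found the distribution of energies up to one global parameter, which describes the division between the sexes. Menzel [12] solved a model with bounded systematic utilities in which a positive fraction of people stay single. In the other direction, Lee [13] showed that with bounded common and private values most people get nearly the same utility in all stable matchings. Wang [14] showed that the advantage of the smaller side disappears for Mallows lists with a fixed parameter, which agree up to logarithmic displacements.

How much correlation is needed to remove the instability? How large a surplus can a correlated market absorb, and is more correlation always better? We answer these questions for logit lists with a power law of low popularities. There is a phase transition at correlation coefficient $3/(3+2\pi^2)\approx0.13$, and the surplus that can be absorbed is not monotone in the correlation. The main tool is a deterministic limit problem for the least attractive people. We show that it determines the division between the sexes whenever fitness and private taste have comparable tails, in the sense of (1) below.

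Two ideas have precedents. Kanoria, Min and Qian [15] explained the effect of short uniform lists by counting the unmatched people on both sides, and we use such a count in Section 3.4. Hassidim and Romm [16] suggested informally, for markets with transfers, that outliers may offset a slight imbalance.

## 2. Method

There are $N$ men and $M$ women. Each person $b$ has a fitness $F_b$, and a person $a$ of the other sex gives $b$ the score $F_b+\xi_{ab}$. Lists are complete and ordered by decreasing score. All these variables are independent, the fitnesses have a common law, and the tastes $\xi_{ab}$ have a common continuous law. A single person's energy is the length of the list plus one. The average energies are $\overline{\epsilon_m}$ and $\overline{\epsilon_w}$.

We assume that for some constants $p\ge1$, $c>0$ and $\omega>0$,
$$-\ln P(\xi>x)\sim cx^p,\qquad -\ln P(F<-x)\sim c(x/\omega)^p\qquad(x\to\infty).\tag{1}$$
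There are two main examples. In each, $\rho$ is the correlation between two scores given to the same person.

- **Logit model.** Here $\xi$ is standard Gumbel and $F=\omega\ln\zeta$, with $\zeta$ uniform on $(0,1)$. Equivalently, lists are sampled without replacement in proportion to the popularities $\zeta^\omega$. We have $p=1$ and $\rho=\omega^2/(\omega^2+\pi^2/6)$.
- **Gaussian model.** Here $\xi$ and $F/\omega$ are standard normal. We have $p=2$ and $\rho=\omega^2/(1+\omega^2)$.

Put $L=(c^{-1}\ln N)^{1/p}$. The *depth* of a person is $-F/L$. The *payoff* is the score given to the spouse divided by $L$, and is $-\infty$ for a single person. We write "whp" for "with probability tending to one", and $C$ for constants that may change from line to line.

We use the following classical facts [1, 2]. The outcome of the Gale–Shapley algorithm does not depend on the order of proposals. When men propose, each man gets his best stable partner and each woman her worst. Adding women leaves no man worse off in either the man-optimal or the woman-optimal matching.

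We condition on the fitnesses and run the algorithm in continuous time. One free man at a time lowers a bar, and he proposes to a woman when the bar reaches his score for her. Her score for him is revealed at that moment. If his score for her exceeds his current bar with prior probability $q$, this proposal has compensator
$$\min\{-\ln(1-q),\,E_{ij}\},\tag{2}$$
where $E_{ij}$ is the standard exponential value at which it occurs. Counting it only when her score exceeds a prescribed level multiplies (2) by the probability of that event.

We need two standard facts about counting processes $Z$ with continuous compensators $\mathcal A$. The first follows from the exponential supermartingale, and the second from Meyer's time-change theorem [17].

**(P1)** $P(Z=0,\ \mathcal A\ge y)\le e^{-y}$, and $P(Z\ge k,\ \mathcal A\le1)\le(e/k)^k$ for $k\ge1$.

**(P2)** Given finitely many counts without common jumps, there are independent standard exponentials, on an enlarged space and independent of the initial information, such that each count stays zero while its compensator is below its exponential.

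Both facts still apply if all scores given and received by some fixed men are revealed at the start, and only the other men's proposals are counted.

## 3. Result and Discussion

Without correlation, any surplus of women gives the men energy $N^{o(1)}$ and the women energy $N^{1-o(1)}$ [6, 8]. With correlation, the division is described by one exponent $\gamma$.

**Theorem 1.** *Assume (1), $M>N$ and $M-N=N^{\kappa+o(1)}$ with $0\le\kappa<1$. There is a number $\gamma\in[0,1)$, depending only on $p,\omega,\kappa$, such that whp all but $o(N)$ men and all but $o(N)$ women have, in every stable matching, the respective payoffs*
$$\Big(\frac{1+\gamma}2\Big)^{1/p}+o(1),\qquad\Big(\frac{1-\gamma}2\Big)^{1/p}+o(1).$$
*It is characterized by conditions (C1)–(C3) below. The corresponding energies are $N^{(1\mp\gamma)/2+o(1)}$ in the logit model and $N^{(1+\rho\mp(1-\rho)\gamma)/2+o(1)}$ in the Gaussian model, with the upper sign for men.*

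**Theorem 2.** *Let $p=1$. If $\omega\le1$, then*
$$\gamma=\max\{0,\ 1-2\omega(1-\kappa)\}.$$
*If $\omega>1$, then $\gamma=0$ at $\kappa=0$, and for $0<\kappa<1$ the graph of $\kappa\mapsto\gamma$ is the broken line through the points*
$$\left(\Big(\frac{\omega}{\omega+1}\Big)^k,\ \Big(\frac{\omega-1}{\omega+1}\Big)^k\right),\qquad k=0,1,2,\dots$$

In the logit model with $M=N+1$, the typical energies are therefore $N^{\omega+o(1)}$ for men and $N^{1-\omega+o(1)}$ for women when $\omega<1/2$. Both are $N^{1/2+o(1)}$ when $\omega\ge1/2$. The range of $\kappa$ with $\gamma=0$ is widest at $\omega=1$.

**Theorem 3.** *Let $p>1$. Then $\gamma>0$ if $\omega<1-2^{-1/p}$. Also, $\gamma>0$ for every $\omega$ if $\kappa>(2^{1/p}-1)^p$.*

In the Gaussian model, one extra woman thus gives the men a polynomial advantage when $\rho<0.079$. A surplus of $N^{0.172}$ does so for every fixed $\rho<1$.

**Theorem 4.** *In the logit model with $1/2<\omega<1$, put*
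$$W=2\,\Gamma(1+1/\omega)\,(1-\omega)^{1/\omega}\,N^{1-1/(2\omega)}.$$
*Suppose that $(M-N)/W\to\sinh\phi$ for a real number $\phi$. Then, in probability and uniformly over stable matchings,*
$$\overline{\epsilon_m}\sim\frac{e^{-\omega\phi}}{1-\omega^2}\sqrt N,\qquad\overline{\epsilon_w}\sim\frac{e^{\omega\phi}}{1-\omega^2}\sqrt N.\tag{3}$$
*If $o(W)$ further women drawn from the model are added, then whp all but $o(N)$ men have one and the same wife in all stable matchings of both markets.*

This includes $M=N$. In this phase, neither one extra person nor the choice of the proposing side matters to most people.

### 3.1 Matching for general tails

Write $t_i$ and $s_j$ for the depths of man $i$ and woman $j$. Let $u_{ij}$ be his score for her and $v_{ij}$ her score for him, both divided by $L$. Put
$$I(x)=(x_+)^p,\qquad J(t)=I(t/\omega),\qquad Q(x)=P(\xi>xL).$$
By (1), $Q(x)=N^{-I(x)+o(1)}$ uniformly for $x$ bounded above. Hence for fixed $\delta>0$ and large $N$,
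$$Q(x+\delta)\le N^{-\delta^p/2}Q(x)+N^{-3}\qquad\text{for all }x\ge0.\tag{4}$$

For $0<t<\omega$, call the people deeper than $t$ the *layer* $t$. Whp it has $N^{1-J(t)+o(1)}$ members of each sex, and almost all of them have depth at most $t+\delta$. Whp nobody is deeper than $\omega+\delta$, and all but $o(N)$ people have depth in $[-\delta,\delta]$.

Let $U_i,V_j$ be the payoffs in the man-optimal matching. Until the last step of part (b) we use only $|M-N|=N^{\kappa+o(1)}$. The arguments therefore also apply to the woman-optimal matching, with the sexes exchanged.

#### (a) Two estimates on the proposals

Define
$$\Lambda(s,v)=\sum_iQ(U_i+s)\,Q(v+t_i),$$
which is nonincreasing in $s$.

**Lemma 1.** *(i) For fixed $v$, whp every woman with $V_j\le v$ has $\Lambda(s_j,v)\le4\ln N$.*

*(ii) Fix real $t,u,v$ and $0<s<\omega$ with $J(s)+I(u+s)+I(v+t)<1$. Whp there do not exist both a man with $t_i\le t$, $U_i\le u$ and a woman with $s_j\le s$, $V_j\le v$.*

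*Proof.* (i) Call a proposal to $j$ good if $v_{ij}>v$. The terms of $\Lambda(s_j,v)$ from men who never propose to $j$ add up to at most the compensator of the good proposals. By (P1), the probability that they exceed $2\ln N$ with no good proposal is at most $N^{-2}$.

The term of a man who does propose is at most $Q(v+t_i)$, the conditional probability that his proposal is good. So these terms also exceed $2\ln N$ with no good proposal with probability at most $N^{-2}$. Now sum over $j$.

(ii) Let $k=\lceil\ln^2N\rceil$ and take $\delta>0$ small. By Chernoff's bound, whp every man $i$ with $t_i\le t$ has at least $k$ women with
$$s+\delta<s_j\le s+2\delta,\qquad u_{ij}>u,\qquad v_{ij}>v+\delta.$$
Fix $i$, reveal the scores he gives and receives, and let $\mathcal R$ consist of the first $k$ such women. Let $Z$ count the proposals from men $\ell\ne i$ to women $j\in\mathcal R$ with $v_{\ell j}>v+\delta$. If $v+t_\ell\le0$, count a proposal of $\ell$ only while his bar is above $-s$.

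Suppose that $U_i\le u$ and $\Lambda(s,v)\le4\ln N$. Every woman in $\mathcal R$ has rejected $i$, so she scores her husband above $v+\delta$. A husband whose proposal was not counted has $v+t_\ell\le0$ and $U_\ell+s\le0$. He contributes at least the positive constant $Q(0)^2$ to $\Lambda(s,v)$, so there are $O(\ln N)$ such husbands. Thus $Z\ge k/2$.

Whp all $E_{\ell j}\le3\ln N$, and then (2) is at most $6q\ln N$. The pair $(\ell,j)$ therefore contributes to the compensator of $Z$ at most $6\ln N$ times
$$Q(U_\ell+s)\,Q(v+t_\ell+\delta)\quad\text{if }v+t_\ell>0,\qquad Q\big((U_\ell+s)_++\delta\big)\quad\text{otherwise.}$$
By (4), the total is at most $Ck\ln N\,\big(N^{-\delta^p/2}\Lambda(s,v)+N^{-2}\big)\le1$.

By (P1), the probability that $Z\ge k/2$ with compensator at most $1$ is $o(N^{-2})$. Sum over $i$. By (i), a woman as in the statement forces $\Lambda(s,v)\le4\ln N$, which finishes the proof. ∎

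#### (b) The limit equations

Let $T=\omega(1-\kappa)^{1/p}$, so that $J(T)=1-\kappa$. For functions $U,V$ put
$$D(t,s)=I(U(t)+s)+I(V(s)+t).$$
A *profile* is a pair of nonincreasing right-continuous real functions on $[0,T)$, with $U(0),V(0)>0$, that satisfies the following two conditions.

**(C1)** $J(\min(s,t))+D(t,s)\ge1$ for all $s,t$.

**(C2)** For each $t$, equality holds for some $s\le t$, called a *partner of the man $t$*. For each $s$, equality holds for some $t\le s$, called a *partner of the woman $s$*.

The profile is *closed* if it also satisfies

**(C3)** $J(t)+I(U(t)+T)\ge1$ for all $t<T$.

Condition (C3) is (C1) at $s=T$ with $V(T)=-\infty$. It says that women at depth $T$ can stay single. By (C2), $I(U(0))+I(V(0))=1$. We call $I(U(0))-I(V(0))$ the *gap* of the profile.

We now show that each extreme stable matching yields a closed profile. We use Lemma 1, the sizes of the layers and some first-moment bounds, always with rational parameters. These are countably many statements, each true whp. By diagonalization there are events of probability tending to one along which each statement is eventually true. Fix any sequence of outcomes in these events.

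Define the lower envelopes
$$U^N(t)=\min\{U_i:t_i\le t\},\qquad V^N(s)=\min\{V_j:s_j\le s\},$$
with $\min\emptyset=+\infty$. By Helly's theorem, along a subsequence they converge at continuity points to nonincreasing right-continuous functions $U,V:\mathbb R\to[-\infty,\infty]$. Write $a=U(0)$ and $b=V(0)$.

*Step 1.* Lemma 1(ii), applied with slightly larger rational parameters, gives
$$J(s)+D(t,s)\ge1\qquad(0\le s<\omega,\ t\in\mathbb R).\tag{5}$$

*Step 2: typical payoffs.* If $I(x)+I(y)>1$, the first moment shows that only $o(N)$ pairs have tastes for each other of at least $xL$ and $yL$. All but $o(N)$ couples consist of people of depth $o(1)$, whose payoffs are asymptotically at least $a$ and $b$. Hence $I(a)+I(b)\le1$, and (5) gives equality. The same count shows that all but $o(N)$ men have payoff at most $a_++o(1)$, and likewise for women with $b_+$.

It follows that $\Lambda(s,v)\ge N^{1-I(a_++s)-I(v)-o(1)}$. Lemma 1(i) gives the first of the following inequalities, and (5) gives the second:
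$$I(a_++s)+I(V(s))\ge1,\qquad I(U(t))+I(b_++t)\ge1\qquad(s,t\in\mathbb R).\tag{6}$$
In particular $U(-1),V(-1)\ge1$. Steps 3 to 5 use only (6) and the facts of this step, so they hold for both sexes.

*Step 3: an upper bound in a layer.* Let $0<t<\omega$ be rational, and let $u$ be rational or $-\infty$. We claim that if
$$J(s)+I(u+s)+I(V(s)+t)>1\tag{7}$$
for all $s\in[-1,t]$, then almost all men of layer $t$ have payoff at most $u$.

The left side of (7) is lower semicontinuous in $s$, so (7) holds with a fixed margin on some $[-1,t+\delta]$. Cut this range into short rational intervals $(r,r']$. For each we can choose $v$, rational or $-\infty$, such that $v\le V^N(r')$ for large $N$ and $J(r)+I(u+r)+I(v+t)>1$.

Suppose a man of layer $t$ has payoff above $u$ and a wife $j$ with depth in this interval. Then $u_{ij}>u$ and $v_{ij}\ge v$. For a given man, the expected number of such women is at most
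$$N^{1-J(r)-I(u+r)-I(v+t)+o(1)}=o(1).$$
The same holds for women of depth at most $-1$, because $I(V(-1)+t)>1$. The women deeper than $t+\delta$ are too few to marry a positive fraction of the layer. This proves the claim.

*Step 4: $a,b>0$, and negative $s$ can be ignored.* Suppose $b\le0$. Then (6) gives $U(t)\ge1-t_+$ for $t<1$. For a small rational $s>0$ and all $t\le s$, we get $J(t)+I(U(t)+s)>1$. By Step 3 for women, at level $-\infty$, almost all women of layer $s$ are single. This is impossible for $s<T$, since there are only $N^{\kappa+o(1)}$ single people. So $b>0$, and likewise $a>0$.

For $s<0<t$ and $u\le a$, convexity gives
$$I(u)-I(u+s)\le I(a)-I(a+s),\qquad I(V(s)+t)\ge I(V(s))+I(b+t)-I(b).$$
Together with (6), these give $I(u+s)+I(V(s)+t)\ge I(u)+I(b+t)$. For $u>a$ the left side is at least $I(a)+I(b+t)>1$. So it is enough to check (7) on $[0,t]$.

*Step 5: partners exist.* Let $t\in(0,T)$ be rational. Almost all men of layer $t$ are married and have payoff above any fixed $u<U(t)$. Thus (7) fails for some $s\in[0,t]$. If $U(t)=-\infty$, we use $u=-\infty$. Let $u$ increase to $U(t)$, and then let $t$ decrease to an arbitrary point of $[0,T)$. By lower semicontinuity, every $t\in[0,T)$ has an $s\in[0,t]$ with
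$$J(s)+D(t,s)\le1.\tag{8}$$

*Step 6: the counterpart of (5).* Let $0\le t<t'<\omega$ and $u>U(t)$, with $t'$ and $u$ rational. For $s\in[0,t']$, (5) shows that $D(t,s)>0$. Replacing $(U(t),t)$ by $(u,t')$ therefore makes (5) strict. By Step 3, almost all men of layer $t'$ have payoff at most $u$. Hence
$$\Lambda(s,v)\ge N^{1-J(t')-I(u+s)-I(v+t')-o(1)}$$
for all fixed $s,v$, and Lemma 1(i) gives
$$J(t)+D(t,s)\ge1\qquad(0\le t<\omega,\ s\in\mathbb R).\tag{9}$$

Now (5), (8) and (9) give (C1) and (C2). The functions are finite on $[0,T)$. Indeed, if $V(s)=-\infty$ with $s<T$, then (9) gives $J(t)+I(U(t)+s')>1$ for all $t\in[0,T)$ and $s'>s$. A woman $s'\in(s,T)$ would then have no partner. The same argument applies to $U$.

*Step 7.* Here we use $M>N$. For each $\delta>0$, fewer than $M-N$ women are deeper than $T+\delta$. So some single woman has depth at most $T+\delta$, and $V(T)=-\infty$. Then (9) gives (C3).

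We have shown that closed profiles exist for all $p,\omega,\kappa$. We have also shown that along subsequences the typical payoffs in either extreme matching converge to the values $U(0),V(0)$ of a closed profile.

#### (c) Uniqueness of the gap

Put $A(t)=I(U(t)+t)$ and $B(t)=I(V(t)+t)$. Call $t\in(0,T)$ *regular* if $U,V$ are continuous at $t$ and (C1) is strict at $(t,t)$. For such $t$ there is $\delta>0$ such that all partners of points in $(t-\delta,t+\delta)$ lie in $[0,t-\delta]$.

**Lemma 2.** *In any profile, almost every $t$ is regular.*

*Proof.* Monotone functions are differentiable almost everywhere. Suppose $U,V$ are differentiable at $t>0$ and (C1) is an equality at $(t,t)$. Then
$$h\mapsto J(\min(t,t+h))+D(t+h,t)$$
has a minimum at $h=0$. If the second term is differentiable there, the left derivative exceeds the right derivative by $J'(t)>0$. This is impossible at a minimum.

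In the remaining case $p=1$ and, by symmetry, $U(t)=-t$. Then $V(t)+t=1-J(t)>0$. Almost everywhere on the set $\{U(t)=-t\}$ we have $U'(t)=-1$. At such a point $D(t+h,t)=D(t,t)+o(h)$ for $h<0$, which contradicts (C1). ∎

**Lemma 3.** *The gap of a profile $(U,V)$ is at most the gap of any closed profile $(\hat U,\hat V)$.*

*Proof.* Suppose it is larger by $\Delta>0$. Put
$$m=\min(A-\hat A,\ \hat B-B),\qquad\psi(t)=\max\Big(0,\ \inf_{[0,t]}m\Big),$$
so that $\psi(0)=\Delta$. We use repeatedly that, for $x\ge y$, the difference $I(x+z)-I(y+z)$ is nondecreasing in $z$.

Let $t\le t'$, and let $s$ be a partner of the man $t$ in the second profile, with $m(s)>0$. By (C1),
$$D(t',s)\ge\hat D(t,s)\ge\hat D(t',s)-C(t'-t).$$
Therefore
$$I(U(t')+s)-I(\hat U(t')+s)\ \ge\ I(\hat V(s)+t')-I(V(s)+t')-C(t'-t)\ \ge\ m(s)-C(t'-t).$$
When the last expression is positive, it is also a lower bound for $A(t')-\hat A(t')$. A partner of the woman $t$ in the first profile gives the corresponding bound for $\hat B(t')-B(t')$.

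It follows that $\psi(t')\ge\psi(t)-C(t'-t)$, so $\psi$ is Lipschitz. The case $t'=t$ shows that $\psi$ is constant near every point that is regular for both profiles. By Lemma 2, $\psi\equiv\Delta$.

Finally, let $t$ be a partner of the woman $s<T$ in the first profile. By (C3) for the second profile,
$$1\ge J(t)+I(U(t)+s)\ge J(t)+I(\hat U(t)+s)+\Delta\ge1+\Delta-C(T-s).$$
This is false for $s$ close to $T$. ∎

*Proof of Theorem 1.* By Lemma 3, all closed profiles have the same gap $\gamma$. The mirror image $(V,U)$ of a closed profile is a profile, so $-\gamma\le\gamma$. Since $V(0)>0$, we have $\gamma<1$.

By part (b), the typical payoffs in both extreme matchings converge to the stated values. Every other stable payoff of a person lies between these two.

For $0<u<1$, the number of people whom a given person scores above $uL$ is binomial. Its mean is $N^{1-u+o(1)}$ in the logit model and $N^{1-(1-\rho)u^2+o(1)}$ in the Gaussian model. This gives the energies. ∎

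### 3.2 Matching for $p=1$

To prove Theorem 2 it is enough to exhibit one closed profile. Put $\lambda=1/\omega$, so that $J(t)=\lambda t$, and write $\gamma(\kappa)$ for the gap.

The equations are self-similar. Let $t_1<T$ and $r=1-\lambda t_1$, and take a closed profile $(\tilde U,\tilde V)$ for the parameter $\kappa/r<1$. On $[t_1,T)$ define
$$U(t_1+rx)=r\tilde U(x)-t_1,\qquad V(t_1+rx)=r\tilde V(x)-t_1.\tag{10}$$
Substitution shows that (C1)–(C3) hold among depths at least $t_1$. It remains to define $U,V$ on $[0,t_1)$, and to check the pairs with one depth on each side of $t_1$. We include $s=T$, $V(T)=-\infty$ among these pairs. Throughout, $a\ge b>0$ and $a+b=1$.

#### (a) The case $\omega\le1$

Take $U(t)=a-t$ and $V(s)=b-s$ on $[0,b)$. Then $D\ge1$, and $0$ is a partner of everybody.

If $T\le1/2$, choose $b=T$. Condition (C3) reads $\lambda t+1-t\ge1$, which holds. The gap is $1-2T$.

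If $T>1/2$, choose $a=b=t_1=1/2$ and continue by (10). Since $r\le1/2$, both functions jump downward at $t_1$. For $s<1/2\le t$,
$$J(s)+D(t,s)\ge\lambda s+(1/2-s+t)\ge1,$$
whatever $U(t)$ is. The same holds with the sexes exchanged. This is a closed profile with gap $0$. Since $T=\omega(1-\kappa)$, the first formula follows.

#### (b) The case $\omega>1$

Put
$$r=\frac1{1+\lambda},\qquad q=(1-\lambda)r=2r-1,\qquad\nu=\frac\lambda{1-\lambda},\qquad t_1=\min(b/\lambda,\,r).$$
On $[0,t_1]$ define
$$U(t)=a-t-\nu(t-a)_+,\qquad V(s)=b-s-\nu(s-b)_+.$$
We have
$$(t-a)_++(t-b)_+\le(1-\lambda)t\qquad(0\le t\le t_1),\tag{11}$$
since the left side is convex and equality holds at both ends. We check (C1) for $s\le t$ and (C2) for men. The other half is identical with $a$ and $b$ exchanged.

If $s\le b$, (C1) says that $(U(t)+s)_++t\ge a+(1-\lambda)s$. This is clear for $t\le a$. For $t>a$ it follows from $x_+\ge(1-\lambda)x$ and $(1-\lambda)U(t)=a-t$.

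If $b<s\le t$, we use $x_+\ge x$ and $\nu>\lambda$ to get
$$J(s)+D(t,s)-1\ge\lambda s-\nu(s-b)-\nu(t-a)_+\ge\lambda t-\nu(t-b)-\nu(t-a)_+.$$
This is nonnegative by (11).

A man $t\le a$ has the partner $0$. For a man $t>a$, put $s=(t-a)/(1-\lambda)$. Then $s\le\min(t,b)$ by (11), $U(t)+s=0$, and $\lambda s+V(s)+t=1$. So $s$ is his partner.

Suppose first that $\kappa\ge r$. Choose $b=1-\kappa$, so that $t_1=T\le a$. Condition (C3) holds because $\lambda t+a-t+T\ge a+\lambda T=1$. Thus
$$\gamma(\kappa)=2\kappa-1\qquad(r\le\kappa<1).\tag{12}$$

Now suppose that $\kappa<r$. Choose $a-b=q\gamma(\kappa/r)$. Then $a\le r$, $t_1=r<T$ and $1-\lambda t_1=r$. The numbers $U(t_1)+t_1$ and $V(t_1)+t_1$ have sum $r$ and difference $r\gamma(\kappa/r)$. So (10) extends $U,V$ continuously at $t_1$, and (C1) is an equality at $(t_1,t_1)$.

For $s<t_1\le t$, convexity of $I$ and monotonicity of $U,V$ give
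$$D(t,s)\ge D(t_1,s)+D(t,t_1)-D(t_1,t_1)\ge D(t_1,s)\ge1-J(s).$$
The same holds with the sexes exchanged. The profile is closed, so
$$\gamma(\kappa)=q\,\gamma(\kappa/r)\qquad(0\le\kappa<r).\tag{13}$$
Since $r=\omega/(\omega+1)$ and $q=(\omega-1)/(\omega+1)<1$, equations (12) and (13) complete the proof of Theorem 2. ∎

These profiles suggest a simple picture. For $\omega<1/2$ everybody draws a spouse from the bulk of the population, so the fate of the last woman sets the terms for all. For $\omega>1/2$ the least popular people form a smaller market of their own, which absorbs a small surplus. For $\omega>1$ this market is joined continuously to the one above it, and it passes a fixed fraction of its gap upward.

### 3.3 Matching for $p>1$

We prove Theorem 3. Condition (C3) at $t=0$ gives $U(0)\ge1-T\ge1-\omega$, which proves the first statement.

For the second, let $\kappa>(2^{1/p}-1)^p$ and suppose that a closed profile has gap $0$. Choose $\eta>0$ so small that
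$$\theta:=(\kappa/2)^{1/p}-(1-2^{-1/p})-2\eta^{1/p}>0.$$
Put $d=|A-B|$. Let $t_*\in(0,T]$ be maximal such that $d\le\eta$ on $[0,t_*)$. On this interval, (C1) gives $\min(A,B)\ge(1-J-\eta)/2$.

Let $s$ be a partner of the man $t<t_*$. Then
$$V(s)+t\le(1-J(s))^{1/p},\qquad V(s)+s\ge\Big(\frac{1-J(s)-\eta}{2}\Big)^{1/p}.$$
Hence $t-s\le1-2^{-1/p}+\eta^{1/p}$. Since $1-J(t)\ge\kappa$, we obtain
$$\min(U(t),V(t))+s\ge\theta.\tag{14}$$
The same holds when $s$ is a partner of the woman $t$. In that case $J(s)+I(U(s)+t)\le1-\theta^p$, which contradicts (C3) if $t$ is close to $T$. So $t_*<T$.

For a partner $s$ of the man $t<t_*$, (C1) gives $I(U(t+h)+s)\ge I(U(t)+s)-Ch$. By (14), $U(t+h)\ge U(t)-Ch$ for small $h>0$, uniformly in $t<t_*$. The same holds for $V$. So $d$ is Lipschitz on $[0,t_*)$ and continuous at $t_*$. We will show that $d=0$ on $[0,t_*)$, which contradicts the maximality of $t_*$.

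Suppose $U(t)>V(t)$, and let $s$ be a partner of the man $t$. Condition (C1) for the man $s$ and the woman $t$ gives
$$I(U(t)+s)-I(V(t)+s)\le I(U(s)+t)-I(V(s)+t).$$
If $x\ge y\ge\theta$, adding $z\ge0$ to both multiplies $I(x)-I(y)$ by at most $(1+z/\theta)^{p-1}$. Applying this on both sides with $z=t-s$ gives
$$d(t)\le e^{K(t-s)}d(s),\qquad K=2(p-1)/\theta.$$
If $V(t)>U(t)$, the same bound holds with a partner of the woman $t$.

The running maximum of $e^{-Kt}d(t)$ is therefore constant near every regular point. It is also Lipschitz, so by Lemma 2 it stays equal to $d(0)=0$. ∎

### 3.4 Matching for logit lists with $1/2<\omega<1$

We prove Theorem 4. Let $\alpha_j$ and $\beta_i$ be the popularities of women and men. Replace each score by its *cost* $e^{-\text{score}}$. The cost $X_{ij}$ of woman $j$ to man $i$ is exponential with rate $\alpha_j$, and his cost $Y_{ij}$ to her is exponential with rate $\beta_i$.

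Put $H=E[1/\alpha]=1/(1-\omega)$ and $z_0=1/\ln N$. For fixed $y>0$, Chebyshev's inequality gives
$$\sum_je^{-\alpha_jHy\sqrt N}\sim\tfrac12Wy^{-1/\omega}\tag{15}$$
in probability, and likewise for men. Note that $W\to\infty$ and $W\le N^{1/2-2\eta}$ for some fixed $\eta>0$ and large $N$. We also need the concave function
$$g(z)=\frac1N\sum_j\frac{1-e^{-\alpha_jz}}{\alpha_j+N^{-1/3}}.$$
By the law of large numbers, $g(z)\sim z$ uniformly for $0<z\le z_0$, and $g(\ln N)\to H$. From now on we condition on the popularities.

Fix $0<\sigma<e^{-\omega\phi}$. Let men propose, and let $x_i$ be the cost that the bar of man $i$ has reached. Set a man aside if $x_i$ reaches $\ln N$. Stop when $\sum_i\beta_ix_i$ reaches $\sigma\sqrt N$, or when every man is engaged or set aside. This is a partial run of the algorithm, so $x_i$ is at most the cost that $i$ pays in any stable matching.

#### (a) The average energy of men

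Let $\mathcal K$ be a set of at most $k$ men, with $k$ fixed. Reveal all their costs in both directions, and put $Y_j=\min_{i\in\mathcal K}Y_{ij}$. The proposals to $j$ from other men that cost her less than $Y_j$ have compensator at most $\alpha_j\sigma\sqrt N\,Y_j$. By (P2), there is no such proposal if an independent exponential exceeds this number. In that case she does not reject her favourite $i\in\mathcal K$, so $x_i\le X_{ij}$.

Given levels $z_i$, the probability that this happens and that her favourite has $X_{ij}<z_i$ is
$$\sum_{i\in\mathcal K}\frac{\beta_i\,(1-e^{-\alpha_jz_i})}{\sum_{\ell\in\mathcal K}\beta_\ell+\alpha_j\sigma\sqrt N}.$$
These events are independent over $j$. Hence, for large $N$,
$$P(x_i\ge z_i\text{ for all }i\in\mathcal K)\le\prod_{i\in\mathcal K}\exp\big(-\beta_i\sqrt N\,g(z_i)/\sigma\big).\tag{16}$$

Consider a sum $R=\sum_if_i(x_i)$, where $f_i$ is either the indicator of $x_i\ge\ln N$ or a nonnegative multiple of $x_i$. Let $\mu$ be at least the bound on $ER$ given by (16). Expanding $R^k$ and using (16) gives $ER^k\le(\mu+k\max f_i)^k$ for each fixed $k$. So whp $R\le(1+o(1))\mu$, provided that $\max f_i=o(\mu)$.

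By (15), it follows that whp at most $(\tfrac12+o(1))W\sigma^{1/\omega}$ men are set aside. Also, for any fixed bounded function $f\ge0$, whp
$$\sum_if(\beta_i)\,x_i\le\big(\sigma E[f(\beta)/\beta]+o(1)\big)\sqrt N.\tag{17}$$
Here the levels $z\le z_0$ give the main term, and the higher levels contribute $WN^{o(1)}$.

The case $k=1$ of (16), together with $g(z)\ge z/\ln N$ for $z\le\ln N$, shows that whp
$$\#\{i:x_i\ge z_0\}\le N^{1/2-\eta},\qquad\max_i\beta_ix_i\le N^{-1/2}\ln^3N.\tag{18}$$

The proposals to woman $j$ have compensator at most $\alpha_j\sum_ix_i$. By (17), this is at most $(1+o(1))\alpha_jH\sigma\sqrt N$. By (P2) and (15), whp at least $(\tfrac12-o(1))W\sigma^{-1/\omega}$ women have received no proposal. If every man were engaged or set aside, we would have
$$M-N\ge\tfrac12W\big(\sigma^{-1/\omega}-\sigma^{1/\omega}-o(1)\big).$$
This contradicts $\sigma<e^{-\omega\phi}$. So whp the run stops with $\sum_i\beta_ix_i=\sigma\sqrt N$.

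For $\delta>0$ we have $1\ge\beta/\delta-(\beta/\delta-1)_+$. Applying (17) to the last term gives
$$\sum_ix_i\ge\big(\sigma E\min(1/\delta,1/\beta)-o(1)\big)\sqrt N.$$
For a stable matching, let $\Sigma_m$ and $\Sigma_w$ be the total costs of men and of women, with each cost truncated at $z_0$. A single person has infinite cost. Letting $\delta\to0$ and using (18), we find that whp every stable matching has
$$\Sigma_m\ge(H\sigma-o(1))\sqrt N.\tag{19}$$

#### (b) The average energy of women

A man who has proposed to $j$ has either $X_{ij}\le N^{-1/4}$ or $x_i>N^{-1/4}$. By Chernoff's bound and (17), whp there are $O(N^{3/4})$ such men for every $j$. By (18), on an event $\mathcal G$ of probability tending to one,
$$\sum_i\beta_i\min(x_i,X_{ij})\ge(1-o(1))\sigma\sqrt N\qquad\text{for all }j.$$
Let $y_j$ be her cost in the man-optimal matching, which is her worst. The proposals that cost her at most $y$ have compensator $\alpha_j\sum_i\min(x_i,X_{ij})(1-e^{-\beta_iy})$. So (P1) gives
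$$P(y_j>y,\ \mathcal G)\le\exp\big(-(1-o(1))\alpha_j\sigma\sqrt N\,y\big)\qquad(y\le z_0).$$
Hence whp at most $N^{1/2-\eta}$ women have $y_j>z_0$. Integrating over $y$ gives
$$E[\max\Sigma_w;\ \mathcal G]\le(H/\sigma+o(1))\sqrt N,\tag{20}$$
where the maximum is over stable matchings.

Nothing so far used the sign of $M-N$. We may exchange the sexes, which replaces $\phi$ by $-\phi$. Then (19) shows that whp $\min\Sigma_w\ge(He^{\omega\phi}-o(1))\sqrt N$. As $\sigma\uparrow e^{-\omega\phi}$, the bound (20) approaches the same value. Therefore, in probability and uniformly over stable matchings,
$$\Sigma_w\sim He^{\omega\phi}\sqrt N,\qquad\text{and by symmetry}\qquad\Sigma_m\sim He^{-\omega\phi}\sqrt N.\tag{21}$$

We have $E\alpha=1/(1+\omega)$. By Chernoff's bound, whp a cost $z\le z_0$ corresponds to the energy $(1+o(1))Nz/(1+\omega)+O(\ln^2N)$, simultaneously for all people and all such $z$. The $O(N^{1/2-\eta})$ people with larger costs add $o(\sqrt N)$ to the averages. So (21) gives (3).

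#### (c) The partners

Add $o(W)$ women. A man's best wife over both markets is his man-optimal wife in the larger market. His worst is his woman-optimal wife in the smaller one. Both of these matchings satisfy (21), and each man's costs in them are ordered. So for fixed $\delta>0$, all but $o(N)$ men have truncated costs that differ by at most $\delta/\sqrt N$.

For a large constant $K$, (21) also shows that all but $O(N/K)$ men are married in both matchings, with the costs of both spouses at most $K/\sqrt N$. Suppose a man with both properties has two different wives. Then there are two women for whom all four costs are at most $K/\sqrt N$, and whose costs to him differ by at most $\delta/\sqrt N$.

All cost densities are at most one, so for a given man this has probability $O(K^3\delta)$. Letting $\delta\to0$ and then $K\to\infty$ completes the proof of Theorem 4. ∎

## 4. Conclusion

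Under the tail condition (1), the division of payoffs between the sexes is determined by a deterministic problem about the least attractive people. In the logit model we solved this problem exactly. A surplus of one person separates the exponents of the two sexes precisely when $\omega<1/2$. For $1/2<\omega<1$, the jump of the energies at $M=N$ described in [8] is replaced by the smooth law (3), and almost nobody's partner depends on one extra person. This confirms the explanation proposed in [8] in that range. It also shows its limits: weak correlation leaves the instability in place, and for $\omega>1$ every polynomial surplus matters again.

Several questions remain open. For $\omega=1/2$ and $\omega\ge1$ we proved that one person does not change the exponents, but not that the partners stay the same. For Gaussian scores we have not determined whether $\gamma$ vanishes at $\kappa=0$ for some $\rho<1$. Bounded tastes fall outside assumption (1).
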